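# The Price of Data-Space Priors: Sharp PAC-Bayes Lower Bounds for ReLU Networks under Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Vashishtha (2026) trains a network on a draw from a **Dirichlet process (DP)** posterior and argues that the resulting PAC-Bayes certificate is independent of the parameter count $D$. The argument replaces the relative entropy of the trained weights by a partition statistic that does not bound it. We determine the relative entropy itself. Take a sufficiently wide two-layer ReLU network on $d$-dimensional inputs, trained for one gradient step, with $n$ samples, concentration $\alpha$, and the true distribution as base measure. The expected relative entropy is $(1+o(1))\frac{d}{d+1}\frac{nD}{\alpha}$, both for the push-forward prior and for the best possible prior. We also prove that an arbitrary collection of $D$ bounded linear statistics of the draw carries at most $n(D+1)/\alpha$ nats about the sample, so ReLU networks are nearly the worst case. At Gaussian initialization, a lower bound of order $nD/\alpha$ holds with high probability for every base measure. A quadratic lower bound starts at the interpolation threshold $D\approx n$ and survives many steps of gradient descent at any learning rate.

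## 1 Introduction

A PAC-Bayes certificate charges a randomized predictor $\pi_n$ for its distance from a prior $\pi$ chosen before the sample $S$ is seen. For a loss in $[0,1]$, with probability at least $1-\delta$ (McAllester, 1999; Maurer, 2004),

$$R(\pi_n)\le \hat R_S(\pi_n)+\sqrt{\frac{\mathrm{KL}(\pi_n\|\pi)+\ln(2\sqrt n/\delta)}{2n}}. \tag{1}$$

The certificate is vacuous once the divergence exceeds $2n$, as it often does for Gaussian distributions over $D\gg n$ weights.

Vashishtha (2026) moves the randomness from the weights to the data. A random measure $P$ is drawn from a DP posterior $\mathcal Q_n$ and passed to a deterministic learner $\mathcal A$. This gives $\pi_n=\mathcal A_\#\mathcal Q_n$, and the DP prior $\mathcal P_0$ gives $\pi_0=\mathcal A_\#\mathcal P_0$.

**Two Gaps in the Partition Certificate.** The dimension-free bound claimed there fails for two reasons.

1. **The full divergence is infinite.** Data processing gives $\mathrm{KL}(\pi_n\|\pi_0)\le \mathrm{KL}(\mathcal Q_n\|\mathcal P_0)$, but the right side is infinite for a diffuse base measure.
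2. **The partition divergence is on the wrong side.** Its finite substitute $\mathrm{KL}_{\mathcal P}$ is a lower bound on $\mathrm{KL}(\mathcal Q_n\|\mathcal P_0)$. It is guaranteed to control $\mathrm{KL}(\pi_n\|\pi_0)$ only for learners that see nothing but the masses of the cells.

Neither gap rules out the underlying idea. Inequality (1) is valid with the exact divergence of $\pi_n$. Since $P$ hides the sample among infinitely many random atoms, that divergence could still be small. Its value determines how far the approach can be taken.

**Core Thesis: Prior Atoms Are Exponentially Weak Noise.** The prior atoms after the first $j$ have total mass about $e^{-j/\alpha}$. The gradient of a layer with $W$ neurons contains enough linear combinations to cancel nearly $W$ atoms. It therefore reveals each of the $nd$ input coordinates to precision about $e^{-W/\alpha}$. We prove that this count is exact to leading order.

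> **Informal Statement of the Main Result (Theorems 2 and 3).** *Let the base measure equal the data distribution. Consider a two-layer ReLU network with $W$ non-redundant neurons and $D=(d+1)W$ trained parameters, where $W\gg n+\alpha\ln W$. After one gradient step,*
> $$\inf_\pi \mathbb E\,\mathrm{KL}(\pi_n\|\pi)\;\sim\;\mathbb E\,\mathrm{KL}(\pi_n\|\pi_0)\;\sim\;\frac{d}{d+1}\cdot\frac{nD}{\alpha}.$$
> *For every learner that uses $D$ bounded linear statistics of $P$, the infimum is at most $n(D+1)/\alpha$.*

Inserting this value in (1) gives a penalty of order $\sqrt{D/\alpha}$, which does not decrease with $n$ in this regime.

**Contributions.**

1. **A Rank Inequality.** We bound the divergence from any prior below by ranks of activation matrices (Theorem 1). This gives quadratic growth past the interpolation threshold (Corollary 1).
2. **A Universal Ceiling.** We bound the information in any $D$ linear statistics of a DP posterior draw, without smoothness assumptions (Theorem 2).
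3. **The Exact Constant.** We find the leading term for ReLU networks, which also shows that the constant in the ceiling is optimal (Theorem 3).
4. **Other Base Measures and Longer Training.** We prove high-probability lower bounds for arbitrary base measures and for multi-step gradient descent (Theorem 4).

## 2 Formal Setting and the Partition Dilemma

### 2.1 Statistical Learning Setup

Let $\mathcal Z=[-1,1]^d\times\{\pm1\}$, and write $z=(x,y)$ and $\tilde x=(x,1)\in\mathbb R^{d+1}$. The sample is $S=(z_1,\dots,z_n)\sim\mathcal D^n$.

**Assumption 1 (Bounded Density).** The $x$-marginal of $\mathcal D$ has Lebesgue density at most $\rho\,2^{-d}$.

For a concentration $\alpha>0$ and a base measure $F_0$, the prior and posterior are (Ferguson, 1973)

$$\mathcal P_0=\mathcal{DP}(\alpha,F_0),\qquad \mathcal Q_n=\mathcal{DP}\Big(\alpha+n,\ \frac{\alpha F_0+\sum_i\delta_{z_i}}{\alpha+n}\Big).$$

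A learner is a measurable map $P\mapsto\theta=\mathcal A(P)$. A *prior* $\pi$ is any distribution on parameters that does not depend on $S$. It may depend on $\mathcal D$ and on the initialization.

### 2.2 The Best Possible Complexity Term

For every prior we have the standard decomposition

$$\mathbb E\,\mathrm{KL}(\pi_n\|\pi)=I(S;\theta)+\mathrm{KL}(\mathbb E\pi_n\|\pi). \tag{2}$$

The mutual information $I(S;\theta)$ is thus the smallest expected complexity term available in (1).

### 2.3 Failure of the Partition Certificate

Theorem 4 of Vashishtha (2026) asserts (1) with $\mathrm{KL}_{\mathcal P}$ in place of $\mathrm{KL}(\pi_n\|\pi)$, for every learner and every finite partition $\mathcal P$. Here $\mathrm{KL}_{\mathcal P}$ is the divergence between the posterior and prior laws of the cell masses.

**Proposition 1 (The Partition Certificate Is Invalid).** *If $F_0$ has no atoms, then $\mathrm{KL}(\mathcal Q_n\|\mathcal P_0)=\infty$. Moreover, for each $\delta$ and all large $n$, there are learners for which the partition certificate fails with probability arbitrarily close to one.*

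The short proof is in Appendix A.1. The rest of the paper concerns the exact divergence.

## 3 Gated Learners under the DP Posterior

### 3.1 The Posterior Draw

By stick-breaking (Sethuraman, 1994), a draw from $\mathcal Q_n$ can be written as

$$P=\sum_{i=1}^n p_i\delta_{z_i}+p_0\sum_{j\ge1}(\tau_{j-1}-\tau_j)\,\delta_{\xi_j},\qquad \tau_j=e^{-(\zeta_1+\dots+\zeta_j)},\quad\tau_0=1. \tag{3}$$

Here $(p_0,\dots,p_n)\sim\mathrm{Dir}(\alpha,1,\dots,1)$, the $\xi_j$ are i.i.d. from $F_0$, and the $\zeta_j$ are i.i.d. exponential with mean $1/\alpha$. These three families and $S$ are mutually independent.

### 3.2 Gated Learners

**Definition 1 (Gated Learner).** Let $B\ge1$ and $0<\kappa\le1$. A learner is *$(B,H,\kappa)$-gated of width $W$* if there is a fixed measurable map $\Phi$ into $\mathbb R^{W\times(d+1)}$ with

$$\Phi(\mathcal A(P))=\int c_P(z)\,g_P(z)\,\tilde x^\top\,dP(z),$$

where $c$ and $g$ are jointly measurable in $(P,z)$ and:

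- the coefficients satisfy $\kappa\le c_P\le1$;
- the *gates* $g_P(z)$ lie in $\mathbb Z^W$ and have Euclidean norm at most $B$;
- the set $\mathcal G$ of tuples $(g_P(z'_1),\dots,g_P(z'_{n+W}))$, over all $P$ and all points $z'_i$, has at most $e^H$ elements.

The gates are *fixed* if $g_P$ does not depend on $P$. We write $D=(d+1)W$.

Our main example is the network

$$f_\theta(x)=\sum_{l=1}^W a_l\,(\theta_l\cdot\tilde x)_+,\qquad \theta\in\mathbb R^{W\times(d+1)},$$

with fixed output weights $a_l\neq0$. The initialization $\theta^0$ and the weights $a$ are independent of $S$ and scaled so that $\sup_x|f_{\theta^0}(x)|<1$. Let $s_\theta(x)=(\mathbf 1\{\theta_l\cdot\tilde x>0\})_{l\le W}$ be the activation pattern, and put $s=s_{\theta^0}$.

Gradient descent is run on the $P$-average of the ramp loss $\min\{1,(1-yf_\theta(x))_+/2\}$. Derivatives at kinks are set to zero.

**Proposition 2 (Standard Learners Are Gated).**

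1. ***One gradient step*** *of any size $\eta>0$ has fixed gates $y\,s(x)$, with $\kappa=1$, $B=\sqrt W$ and $H=(n+W)\ln\big(2\sum_{i\le d}\binom Wi\big)$.*
2. ***Regularized logistic regression*** *on the linearized network $\sum_l a_ls_l(x)\,\theta_l\cdot\tilde x$, with penalty $\frac\lambda2\|\theta-\theta^0\|^2$, has the same gates, $B$ and $H$, with $\ln(1/\kappa)=2+(d+1)\|a\|^2/\lambda$.*
3. ***$T$ gradient steps*** *on $f_\theta$, of sizes $\eta,2\eta,\dots,2\eta$, have gates $g_P(z)\equiv s(x)\pmod 2$, with $\kappa=1$, $B=2T\sqrt W$ and*
$$H=T(n+W)\ln2+\big((n+W)d+TD\big)\ln\big(16eTW(n+W)\big).$$
4. ***Deep networks.*** *Take $L$ hidden ReLU layers of width $W$, with initial outputs in $(-1,1)$. Suppose the initial weights above the first layer lie in $2^{-b}\mathbb Z\cap[-1,1]$. Then one gradient step has fixed gates, with $\kappa=1$, $B=(2^bW)^L$ and $H=(n+W)(\ln 2+dL\ln(W+1))$.*

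The proof is in Appendix A.2.

## 4 Dimension-Dependent PAC-Bayes Theory

### 4.1 A Lower Bound from Ranks

For a gated learner and the draw (3), put $g_i=g_P(z_i)$ and

$$U=\mathrm{span}(g_1,\dots,g_n),\qquad V_j=\mathrm{span}(g_P(\xi_1),\dots,g_P(\xi_j)),$$

$$k_j=\dim(U+V_j)-\dim V_j,\qquad N_j=\#\{i:g_i\notin V_j\}.$$

After the first $j$ prior atoms are cancelled, $(d+1)k_j$ equations on the sample remain. They involve $N_j$ unknown weights. Define the remainder

$$\Delta(t)=H+n\ln(2\rho nB)+D\ln\frac{11B^2\sqrt W\,n(\alpha+n)}{\kappa}+2W\ln\Big(2+\frac t\alpha\Big).$$

**Theorem 1 (Rank Inequality).** *Let Assumption 1 hold, let $\mathcal A$ be gated, and let $F_0$ and the prior $\pi$ be arbitrary. Let $J\ge1$ be an integrable random integer determined by $S$ and $(\xi_j)$. With probability at least $1-\delta$ over $S$,*

$$\mathrm{KL}(\pi_n\|\pi)\ge\mathbb E\Big[\sum_{j=1}^J\big((d+1)k_j-N_j\big)\zeta_j\,\Big|\,S\Big]-\Delta\big(\mathbb E[J\mid S]\big)-\ln\frac1\delta .$$

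*Moreover,*

$$I(S;\theta)\ge\mathbb E\sum_{j=1}^J\big((d+1)k_j-N_j\big)\zeta_j-\Delta(\mathbb EJ).$$

*For fixed gates, each $\zeta_j$ may be replaced by $1/\alpha$.*

*Proof sketch.* Magnify the directions orthogonal to $V_j$ by $1/\tau_j$. The prior atoms then contribute a bounded residual, while the volume spanned by the data gates grows by about $\exp(\sum_jk_j\zeta_j)$. Integrality of the gates controls the conditioning. The magnifying map has a short description, so the output confines the sample to a set of small volume. Appendix A.3 gives the full proof.

**Corollary 1 (Growth Past the Interpolation Threshold).** *In the setting of Theorem 1, suppose $\dim U\ge k(S)$ almost surely. With probability at least $1-\delta$,*

$$\mathrm{KL}(\pi_n\|\pi)\ge\frac{\big((d+1)(k(S)-1)-n\big)_+^2}{2\alpha(d+1)}-\Delta(W)-\ln\frac1\delta .$$

*Proof.* Put $u=k(S)-n/(d+1)$. The claim is trivial when $u<1$. Take $J=\max\{1,\lfloor u\rfloor\}\le W$. Since $k_j\ge k(S)-j$ and $N_j\le n$, for $u\ge1$ the conditional expectation in Theorem 1 is at least

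$$\frac{d+1}\alpha\sum_{j=1}^{\lfloor u\rfloor}(u-j)\ge\frac{(d+1)(u-1)^2}{2\alpha}.\qquad\square$$

For the first two learners of Proposition 2, $k(S)$ can be taken to be the rank of the initial activation matrix $[s(x_1),\dots,s(x_n)]$. For the third, it can be taken to be the rank of that matrix over $\mathbb F_2$, because an odd minor is nonzero. When the rank is $W$, the main term is essentially $(D-n)_+^2/(2\alpha(d+1))$.

### 4.2 A Universal Upper Bound

The next result holds on any standard Borel space $\mathcal Z$ and does not use Assumption 1.

**Theorem 2 (Information in $D$ Linear Statistics).** *Let $\varphi:\mathcal Z\to\mathbb R^D$ be bounded and measurable, and let $\mathcal A(P)$ be a measurable function of $\int\varphi\,dP$. If $\mathcal D\le\Lambda F_0$ as measures, then*

$$I(S;\theta)\le\frac{\Lambda n(D+1)}\alpha,\qquad \mathbb E\,\mathrm{KL}(\pi_n\|\pi_0)\le I(S;\theta)+n\ln\Big(\Lambda\Big(1+\frac n\alpha\Big)\Big).$$

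*Proof sketch.* Represent the DP as a normalized gamma process. Adding one observation from $F_0$ is undone, in law, by multiplication with a $\mathrm{Beta}(\alpha,1)$ variable. In $\mathbb R^{D+1}$ this contraction lowers differential entropy by at most $(D+1)/\alpha$. See Appendix A.4.

### 4.3 The Exact Divergence of a ReLU Network

Call the neurons *non-redundant* if no proper subspace of $\mathbb R^W$ contains $s(x)$ with $\mathcal D$-probability one. This holds, for example, when $x$ has a positive density and the hyperplanes $\theta^0_l\cdot\tilde x=0$ are distinct and meet the open cube. Indeed, crossing the $l$-th hyperplane at a generic point changes only $s_l$.

**Theorem 3 (Exact Leading Term).** *Let Assumption 1 hold, with $F_0=\mathcal D$ and $\alpha\ge1$. Let $\mathcal A$ be one gradient step on a two-layer network with $W\ge2$ non-redundant neurons. Suppose that*

$$\varepsilon:=\frac nW+\sqrt{\frac{\alpha\ln W}W}\le1 .$$

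*Then, for a constant $C$ depending only on $d$ and $\rho$,*

$$\Big(\frac d{d+1}-C\varepsilon\Big)\frac{nD}\alpha\;\le\;\inf_\pi\mathbb E\,\mathrm{KL}(\pi_n\|\pi)\;\le\;\mathbb E\,\mathrm{KL}(\pi_n\|\pi_0)\;\le\;\Big(\frac d{d+1}+C\varepsilon\Big)\frac{nD}\alpha .$$

*Proof sketch.* The rank sums in Theorem 1 telescope, which gives the lower bound. The proof of Theorem 2 bounds the information about the sample and its random weights together. The weights take up about $nW/\alpha$ of that total, leaving at most about $ndW/\alpha$ for the sample. See Appendix A.5.

**Remark 1 (Optimality).** Letting $W\to\infty$ and then $d\to\infty$ shows that the leading constant in Theorem 2 cannot be lowered. Theorem 3 also shows that the push-forward prior is already optimal to leading order, so the cost comes from the posterior.

## 5 The Choice of Base Measure, Concentration and Training Length

**The Role of $F_0$ and $T$.** Theorem 3 concerns an expectation, one base measure and one gradient step. The next theorem relaxes these restrictions at the cost of the exact constant.

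**Theorem 4 (Arbitrary Base Measures and Many Steps).** *Fix $d$, $\rho$, $\kappa$ and $\delta$, let Assumption 1 hold, and let $\theta^0$ have i.i.d. standard Gaussian entries. There is $c>0$, depending only on these four parameters, with the following property.*

*Let $2\le n\le cW$. With probability at least $1-2\delta$ over $\theta^0$, for every $\alpha\ge1$, every $F_0$ and every prior $\pi$, each bound below holds with probability at least $1-\delta-e^{-n/72}$ over $S$.*

1. *For learners 1 and 2 of Proposition 2, if $\alpha\ln W\le cn$, then $\mathrm{KL}(\pi_n\|\pi)\ge c\,nD/\alpha$.*
2. *For learner 3 with any $\eta>0$, if $\alpha T\ln n\le cn$, then $\mathrm{KL}(\pi_n\|\pi)\ge c\,n^2/\alpha$.*

The proof is in Appendix A.6. Part 2 allows the activation patterns to change arbitrarily during training. For $W$ of order $n$, it has the same order as part 1.

**The Role of $\alpha$.** Theorem 3 is uniform in $\alpha\ge1$. When $n=o(W)$, an expected divergence of order $n$ therefore requires $\alpha=\Omega(W/\ln W)$. The sample then receives expected posterior mass $n/(\alpha+n)=O(n\ln W/W)$. A very wide network would be trained almost entirely on prior atoms.

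## 6 Numerical Evaluation at MNIST Scale

We evaluate Corollary 1 for one gradient step with $n=60{,}000$, $d=784$, $\alpha=10$ and $\delta=0.05$, the values used by Vashishtha (2026). Width $W=5{,}355$ gives $D=4{,}203{,}675$, nearly the size of the largest model in that paper.

Spread each 8-bit pixel uniformly over its quantization bin. Assumption 1 then holds with $\rho=256^{784}$ for every distribution of images with binary labels.

Suppose the activation matrix has rank $W$. This can be checked from the sample; we have not checked it on MNIST. The main term then exceeds $1.09\times10^9$. Using $\sum_{i\le d}\binom Wi\le(eW/d)^d$, the subtracted terms total less than $5.7\times10^8$.

| Quantity at $D\approx4.2\times10^6$ | Nats |
|---|---|
| Partition divergence implied by the certificate reported in Vashishtha (2026) | about $9\times10^2$ |
| Gaussian divergence implied by the baseline reported there | about $1.1\times10^7$ |
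| Exact divergence of our network, for any prior and any $F_0$ | more than $5\times10^8$ |

The first two rows refer to a different architecture and training procedure, so the table compares scales only.

## 7 Discussion and Related Work

**Comparison with Information Lower Bounds in Learning.** Bassily et al. (2018) and Livni and Moran (2020) show that learning thresholds can force unbounded information or PAC-Bayes divergence. Haghifam et al. (2023) construct convex problems on which information-theoretic bounds fail for gradient descent. Livni (2023) proves that a stochastic convex learner with sample complexity $m(\epsilon)$ carries $\tilde\Omega(D/(\epsilon^5m(\epsilon)^6))$ information on some instance, and observes that $\tilde O(D)$ suffices.

Those results use hard instances, and several of them apply to all accurate algorithms. Ours concern one family of posteriors, hold for every input distribution with bounded density, and reach order $nD$. We know of no earlier determination of the DP push-forward divergence for a neural network.

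**Comparison with Gradient Inversion.** Phong et al. (2018) recover a single input as the ratio of a weight gradient to a bias gradient. Wang, Lee and Lei (2023) and Dimitrov et al. (2024) reconstruct finite batches, the latter using the low-rank structure of ReLU gradients. Tansley et al. (2026) give finite-width recovery guarantees. Definition 1 abstracts the same gradient structure.

In our setting the gradient also contains infinitely many unknown atoms, which keep the information finite (Theorem 2). Corollary 1 also covers $n<D<nd$, where there are fewer parameters than input coordinates.

**Connection to Random Means and Random Walks.** The laws of DP means have been studied from Cifarelli and Regazzini (1990) to Dolera and Favaro (2026). The distributional identity behind Theorem 2 is the gamma form of the fixed-point equation in Feigin and Tweedie (1989) and Sethuraman (1994). Our use of it follows the principle that entropy is at most dimension times contraction rate (Ledrappier, 1984).

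The subadditivity arguments are in the style of Kaimanovich and Vershik (1983). Bounding information below by a decoder is also standard (Donsker and Varadhan, 1975; Barber and Agakov, 2003). Our contribution is the decoder built from the spaces $V_j$ and the matching bounds that result.

## 8 Conclusion and Open Directions

For wide two-layer ReLU networks after one gradient step, the best expected PAC-Bayes complexity of the DP posterior with a correct base measure is $\frac d{d+1}\frac{nD}\alpha$ to leading order. A sharper analysis or a different prior cannot make it dimension-free. At Gaussian initialization, a different base measure cannot either.

**Limitations.**

1. **Exact arithmetic.** We study the posterior as Vashishtha (2026) defines it, with real-valued weights. Rounding to $b$ bits per weight gives a different posterior, whose divergence from the uniform prior is at most $bD\ln2$.
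2. **Certificates and risk.** Our lower bounds concern the complexity term in (1). They do not imply that these networks overfit.
3. **Nonlinear learners.** Theorem 2 does not extend to all regularized minimizers. On $[0,1]$, the minimizer of $\int|\theta-z|\,dP+\theta^2/4$ equals $z_1$ whenever $P\{z_1\}\ge3/4$. Hence $\pi_n$ has an atom at $z_1$. If $\mathcal D$ is diffuse, the divergence from any fixed prior is almost surely infinite.

**Open Directions.** We do not know the exact constant when $W$ is proportional to $n$, or its minimum over base measures. We also do not know whether the multi-step bound grows linearly in $D$ for $W\gg n$.

## Appendix A: Complete Proofs

### A.1 Proof of Proposition 1 (The Partition Certificate Is Invalid)

If $F_0$ has no atoms, the event $P\{z_1\}>0$ has probability one under $\mathcal Q_n$ and zero under $\mathcal P_0$. This classical singularity gives the first claim.

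For the second, let $d=1$, let $x$ be uniform, let $y$ be an independent fair sign, and take $F_0=\mathcal D$. Split $[-1,1]$ into $D$ equal intervals $A_l$. Set $\theta_l=\int y\mathbf 1\{x\in A_l\}\,dP$ and predict the sign of $\theta_l$ on $A_l$.

The population error is $1/2$. As $D\to\infty$, the coordinate of the interval containing $x_i$ tends to $y_ip_i$ almost surely. Hence $\hat R_S(\pi_n)\to0$ for almost every $S$. The one-cell partition has $\mathrm{KL}_{\mathcal P}=0$, so its certificate tends to $\sqrt{\ln(2\sqrt n/\delta)/(2n)}$. This is below $1/2$ for large $n$. $\square$

### A.2 Proof of Proposition 2 (Standard Learners Are Gated)

The gradient of the ramp loss is $-\frac y2\mathbf 1\{|f_\theta(x)|<1\}\,\mathrm{diag}(a)\,s_\theta(x)\tilde x^\top$. We use the standard fact that $W$ affine functions on $\mathbb R^d$ produce at most $\sum_{i\le d}\binom Wi\le(W+1)^d$ activation patterns.

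**Part 1.** Take $\Phi(\theta)=\frac2\eta\,\mathrm{diag}(a)^{-1}(\theta-\theta^0)$.

**Part 2.** Let $f$ be the fitted linearized network. Stationarity gives

$$\lambda\,\mathrm{diag}(a)^{-1}(\theta-\theta^0)=\int c_P(z)\,y\,s(x)\tilde x^\top dP,\qquad c_P(z)=\frac1{1+e^{yf(x)}}.$$

Each entry of $\theta_l-\theta_l^0$ is therefore at most $|a_l|/\lambda$ in absolute value. So $|f|\le1+(d+1)\|a\|^2/\lambda$, which gives the stated $\kappa$.

**Part 3.** With $\Phi$ as in Part 1, the gates are

$$g_P(z)=y\Big(s(x)+2\sum_{t=1}^{T-1}\mathbf 1\{|f_{\theta^t}(x)|<1\}\,s_{\theta^t}(x)\Big).$$

Put $m=n+W$. A tuple in $\mathcal G$ is determined by $Tm$ bits, for the labels and indicators, and by the signs of the $Q=TWm$ forms $\theta^t_l\cdot\tilde x'_i$. These are polynomials of degree two in $\nu=md+TD$ real variables.

For $Q\ge\nu$, such polynomials have at most $(16eQ/\nu)^\nu$ sign vectors in $\{-,0,+\}^Q$ (Warren, 1968; Goldberg and Jerrum, 1995). For $Q<\nu$ there are at most $3^\nu$. Both numbers are at most $(16eQ)^\nu$.

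The same argument applies if $\Phi$ keeps only the first $W'$ rows. The learner is thus also gated of every width $W'\le W$, with $W'$ replacing $W$ in $B$, $H$ and $D$.

**Part 4.** The first-layer gradient is $-y/2$ times the backpropagated vector times $\tilde x^\top$. Each entry of that vector is a sum of at most $W^{L-1}$ products of $L$ weights. Multiplying by $2^{bL}y$ gives an integer gate of norm at most $(2^bW)^L$.

The gate is determined by $y$ and the activation patterns of all layers. Given the patterns of the earlier layers, the preactivations of the next layer are affine in $x$. So there are at most $2(W+1)^{dL}$ gates. $\square$

### A.3 Proof of Theorem 1 (Rank Inequality)

**Step 1: Reduction to a test function.** Suppose $h(S,Y)\ge0$ satisfies $\mathbb E_Sh(S,Y)\le1$ for every fixed matrix $Y$. The Donsker–Varadhan inequality gives

$$\mathrm{KL}(\pi_n\|\pi)\ge\mathbb E_{\theta\sim\pi_n}\ln h(S,\Phi(\theta))-\ln\mathbb E_{\theta\sim\pi}h(S,\Phi(\theta)). \tag{4}$$

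The last expectation has mean at most one over $S$. Its logarithm is at most $\ln(1/\delta)$ with probability at least $1-\delta$, by Markov's inequality. It has nonpositive mean, by Jensen's inequality. In view of (2), both claims will follow from a lower bound on $\mathbb E[\ln h\mid S]$.

**Step 2: Construction of the test function.** A *code* is an element

$$\chi=(\gamma_1,\dots,\gamma_{n+W};\,m_1,\dots,m_W)\in\mathcal G\times\{0,1,2,\dots\}^W.$$

Give it the weight $\mu(\chi)=e^{-H}\prod_l\frac1{(m_l+1)(m_l+2)}$. These weights sum to at most one. A code determines the following objects.

- An orthonormal basis $w_1,\dots,w_W$. It is obtained by Gram–Schmidt from $\gamma_{n+1},\dots,\gamma_{n+W}$ followed by the standard basis, skipping dependent vectors.
- The matrix $M=\sum_le^{m_l}w_lw_l^\top$.
- The lexicographically first set $\mathcal I\subseteq[n]$ indexing a basis of $\mathrm{span}(\gamma_1,\dots,\gamma_n)$. Put $k=|\mathcal I|\le W$.
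- The $k$-dimensional volume $v$ of the parallelepiped spanned by $(M\gamma_i)_{i\in\mathcal I}$, with $v=1$ if $k=0$.

Let $r=2B\sqrt W$, and let $\|\cdot\|_{\rm col}$ denote the largest Euclidean norm of a column. Define $h=\sum_\chi\mu(\chi)h_\chi$, where

$$h_\chi(S,Y)=\frac{v^{d+1}}{r^{k(d+1)}(2\rho)^n}\int_{[0,2]^n}\prod_{i\in\mathcal I}b_i^d\;\mathbf 1\Big\{\Big\|M\Big(Y-\sum_{i=1}^nb_i\gamma_i\tilde x_i^\top\Big)\Big\|_{\rm col}\le r\Big\}\,db .$$

We check that $\mathbb E_Sh_\chi\le1$. For every vector $t\in\mathbb R^W$,

$$\mathrm{vol}\Big\{u\in\mathbb R^{\mathcal I}:\Big\|t-\sum_{i\in\mathcal I}u_iM\gamma_i\Big\|\le r\Big\}\le\frac{(2r)^k}v. \tag{5}$$

Integrate the integrand of $h_\chi$ over $b$ and over $x_1,\dots,x_n\in[-1,1]^d$. The variables with $i\notin\mathcal I$ range over a set of volume $2^{(d+1)(n-k)}$. For $i\in\mathcal I$, the map $(x_i,b_i)\mapsto b_i\tilde x_i$ is injective on $b_i>0$ and has Jacobian $b_i^d$.

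After this substitution, (5) applies separately to each of the $d+1$ columns. The total integral is therefore at most $2^{(d+1)n}r^{k(d+1)}/v^{d+1}$. Multiplying by the density bound $(\rho2^{-d})^n$ gives $\mathbb E_Sh_\chi\le1$, and hence $\mathbb E_Sh\le1$.

**Step 3: The code of the actual draw.** Fix a realization of (3) and let $Y=\Phi(\mathcal A(P))$. Take $\gamma_i=g_i$ for $i\le n$. For the remaining $W$ vectors, list in order the $g_P(\xi_j)$ with $j\le J$ and $V_j\ne V_{j-1}$, where $V_0=\{0\}$. Pad the list with copies of $g_P(\xi_1)$.

This tuple belongs to $\mathcal G$, and $V_j=\mathrm{span}(w_1,\dots,w_{\dim V_j})$ for $j\le J$. Set

$$t_l=\#\{1\le j\le J:\dim V_j<l\},\qquad m_l=\lfloor\ln(1/\tau_{t_l})\rfloor .$$

We record three properties of the resulting matrix $M$.

First, $w_l$ is orthogonal to $V_{t_l}$. The prior atoms with index above $t_l$ have total mass at most $\tau_{t_l}\le e^{-m_l}$. With $b_i^*=p_ic_P(z_i)$, every entry of $e^{m_l}w_l^\top(Y-\sum_ib_i^*g_i\tilde x_i^\top)$ is therefore at most $B$ in absolute value. Thus

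$$\Big\|M\Big(Y-\sum_ib_i^*g_i\tilde x_i^\top\Big)\Big\|_{\rm col}\le B\sqrt W. \tag{6}$$

Second, for every $u\in\mathbb R^W$,

$$\|Mu\|\le\|u\|\exp\Big(\sum_{j\le J}\zeta_j\mathbf 1\{u\notin V_j\}\Big). \tag{7}$$

To see this, let $t$ be the number of $j\in[J]$ with $u\notin V_j$. The spaces are nested, so the exponential equals $1/\tau_t$. If $t=J$, then $t_l\le t$ for all $l$. Otherwise $u\in V_{t+1}$, and $t_l\le t$ for all $l\le\dim V_{t+1}$. In both cases $e^{m_l}\le1/\tau_t$ for every nonzero component of $u$.

Third, for $j\in[J]$, exactly $W-\dim V_j$ indices $l$ have $t_l\ge j$. Hence

$$\ln\det M\ge\sum_{j\le J}\zeta_j(W-\dim V_j)-W. \tag{8}$$

**Step 4: The volume.** Extend $(g_i)_{i\in\mathcal I}$ to a basis of $\mathbb R^W$ as follows. First add $g_P(\xi_j)$ for each $j\le J$ at which $U+V_j$ grows, and then add standard basis vectors. Every added vector has norm at most $B$. For each $j\le J$, at most $W-\dim(U+V_j)$ of the added vectors lie outside $V_j$.

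The basis consists of integer vectors, so its determinant has absolute value at least one. Apply $M$ to it and use Hadamard's inequality and (7):

$$\ln\det M\le\ln v+W\ln B+\sum_{j\le J}\zeta_j\big(W-\dim(U+V_j)\big).$$

Comparison with (8) yields

$$\ln v\ge\sum_{j\le J}k_j\zeta_j-W\ln(eB). \tag{9}$$

**Step 5: Evaluation of the test function.** Put

$$\epsilon_i=\frac1{nB}\exp\Big(-\sum_{j\le J}\zeta_j\mathbf 1\{g_i\notin V_j\}\Big)\le1 .$$

The box $\prod_i[b_i^*,b_i^*+\epsilon_i]$ lies in $[0,2]^n$ and has volume $(nB)^{-n}\exp(-\sum_{j\le J}N_j\zeta_j)$. On this box, (6) and (7) bound the norm in $h_\chi$ by $B\sqrt W+1\le r$. Also $b_i\ge\kappa p_{\min}$ there, where $p_{\min}=\min_{1\le i\le n}p_i$. Finally,

$$\ln\mu(\chi)\ge-H-2W\ln\big(2+\ln(1/\tau_J)\big). \tag{10}$$

Using $h\ge\mu(\chi)h_\chi$ with (9) and (10), we obtain

$$\begin{aligned}\ln h(S,Y)\ge{}&\sum_{j\le J}\big((d+1)k_j-N_j\big)\zeta_j-H-n\ln(2\rho nB)\\&-D\ln\frac{eBr}{\kappa p_{\min}}-2W\ln\big(2+\ln(1/\tau_J)\big).\end{aligned}$$

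It remains to average given $S$. Since $J$ is independent of $(\zeta_j)$, we have $\mathbb E[\ln(1/\tau_J)\mid S]=\mathbb E[J\mid S]/\alpha$.

Write $p_i=E_i/G$, with i.i.d. standard exponentials $E_i$ and total mass $G\sim\mathrm{Gamma}(\alpha+n)$. Then $\mathbb E\ln G\le\ln(\alpha+n)$. Moreover, $\mathbb E\ln(1/\min_iE_i)$ equals $\ln n$ plus Euler's constant, which is below $\ln2$. Hence

$$\mathbb E\ln(1/p_{\min})\le\ln\big(2n(\alpha+n)\big).$$

By Jensen's inequality and $4e<11$, the subtracted terms have conditional mean at most $\Delta(\mathbb E[J\mid S])$. Step 1 and the concavity of $\Delta$ give both claims. For fixed gates, $(k_j,N_j,J)$ is a function of $S$ and $(\xi_j)$, so $\zeta_j$ can be replaced by its mean. $\square$

### A.4 Proof of Theorem 2 (Information in $D$ Linear Statistics)

**Gamma representation.** Let $P'\sim\mathcal P_0$, $G_0\sim\mathrm{Gamma}(\alpha)$ and standard exponentials $E_1,E_2,\dots$ be independent of each other and of $S$. Put $\bar\varphi=(\varphi,1)$ and

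$$X_n=G_0\int\bar\varphi\,dP'+\sum_{i=1}^nE_i\,\bar\varphi(z_i)\in\mathbb R^{D+1}.$$

The last coordinate of $X_n$ is $G=G_0+\sum_{i\le n}E_i$. Given $S$, the measure $P=(G_0P'+\sum_iE_i\delta_{z_i})/G$ has law $\mathcal Q_n$, and $G$ is independent of $(S,P)$. Since $X_n=G\int\bar\varphi\,dP$,

$$I(S;\theta)\le I\Big(S;\int\varphi\,dP\Big)=I(S;X_n). \tag{11}$$

Write $\omega_i=(z_i,E_i)$. We prove the stronger bound

$$I(\omega_1,\dots,\omega_n;X_n)\le\Lambda n(D+1)/\alpha. \tag{12}$$

**One observation from $F_0$.** Averaging the posterior over $z_1\sim F_0$ returns the prior. So $X_1$ has the law of $G_1\int\bar\varphi\,dP'$, with an independent $G_1\sim\mathrm{Gamma}(\alpha+1)$. By the beta–gamma identity, $X_0$ has the law of $\beta X_1$, where $\beta\sim\mathrm{Beta}(\alpha,1)$ is independent of $X_1$. Note that $\mathbb E\ln\beta=-1/\alpha$.

Let $Z$ be an independent standard Gaussian vector, let $t>0$, and write $\mathrm{Ent}$ for differential entropy. The entropies below are finite, because of the Gaussian smoothing, the finite second moments of $X_0$ and $X_1$, and the integrability of $\ln\beta$. We have

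$$\begin{aligned}\mathrm{Ent}(X_0+tZ)&\ge\mathrm{Ent}(\beta X_1+tZ\mid\beta)\\&=-\frac{D+1}\alpha+\mathrm{Ent}\big(X_1+(t/\beta)Z\mid\beta\big)\\&\ge-\frac{D+1}\alpha+\mathrm{Ent}(X_1+tZ).\end{aligned}$$

The last step holds because $\beta\le1$ and adding independent noise does not decrease entropy. Therefore

$$I(\omega_1;X_1+tZ)=\mathrm{Ent}(X_1+tZ)-\mathrm{Ent}(X_0+tZ)\le\frac{D+1}\alpha .$$

Mutual information is lower semicontinuous under weak convergence. Letting $t\to0$ gives $I(\omega_1;X_1)\le(D+1)/\alpha$.

**One observation from $\mathcal D$.** Let $\nu_\omega$ be the law of $X_1$ given $\omega_1=\omega$, and let $\bar\nu$ be its average when $z_1\sim F_0$. When $z_1\sim\mathcal D$,

$$I(\omega_1;X_1)\le\mathbb E_{\mathcal D}\,\mathrm{KL}(\nu_\omega\|\bar\nu)\le\Lambda\,\mathbb E_{F_0}\mathrm{KL}(\nu_\omega\|\bar\nu)\le\Lambda(D+1)/\alpha .$$

**Many observations.** The $\omega_i$ are independent, so the chain rule gives

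$$I(\omega_1,\dots,\omega_n;X_n)\le\sum_iI\big(\omega_i;X_n\mid(\omega_j)_{j\ne i}\big)=n\,I(\omega_1;X_1).$$

This proves (12), and with (11) the first claim.

**The push-forward prior.** Let $\Pi$ be the marginal law of $n$ observations drawn from $P\sim\mathcal P_0$. Averaging $\pi_n$ over $S\sim\Pi$ gives $\pi_0$.

Under $\Pi$, the conditional law of $z_{i+1}$ is $(\alpha F_0+\sum_{j\le i}\delta_{z_j})/(\alpha+i)$ (Blackwell and MacQueen, 1973). Hence

$$\Pi\ge(1+n/\alpha)^{-n}F_0^n\ge\big(\Lambda(1+n/\alpha)\big)^{-n}\mathcal D^n.$$

By data processing, $\mathrm{KL}(\mathbb E\pi_n\|\pi_0)\le\mathrm{KL}(\mathcal D^n\|\Pi)\le n\ln(\Lambda(1+n/\alpha))$. Now apply (2). $\square$

### A.5 Proof of Theorem 3 (Exact Leading Term)

Use the notation of Appendix A.4 with $\varphi(z)=y\,s(x)\tilde x^\top$. For a sample $S_m$ of size $m$, define

$$I_m=I(S_m;X_m),\qquad K_m=I(E_1,\dots,E_m;X_m\mid S_m).$$

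Here $\theta$ is an invertible affine function of $\int\varphi\,dP$. So (11) is an equality, and $I_n=\inf_\pi\mathbb E\,\mathrm{KL}(\pi_n\|\pi)$. The chain rule and (12) give

$$I_n+K_n\le n(D+1)/\alpha. \tag{13}$$

**Subadditivity.** Split the sample and its weights into blocks $(S',E')$ and $(S'',E'')$ of sizes $m'$ and $m''$. Write $X=X_{m'+m''}$. The four pieces are independent, so

$$I_{m'+m''}\le I(S';X\mid S'',E'')+I(S'';X\mid S',E')=I_{m'}+I_{m''},$$

$$K_{m'+m''}\le I(E';X\mid S',S'',E'')+I(E'';X\mid S',S'',E')=K_{m'}+K_{m''}.$$

Let $m$ be the smallest multiple of $n$ with $m\ge\sqrt{\alpha W\ln W}$. Then

$$\frac{I_n}n\ge\frac{I_m}m,\qquad\frac{K_n}n\ge\frac{K_m}m,\qquad\frac mW\le\varepsilon,\qquad\frac{\alpha\ln W}m\le\varepsilon. \tag{14}$$

We now work with sample size $m$. The symbol $C$ denotes constants depending only on $d$ and $\rho$.

**Telescoping.** Let $R_j=\mathbb E\dim V_j\le j$. The gate takes finitely many values, and those of positive probability span $\mathbb R^W$. Hence $R_j\to W$. Since the sample points and prior atoms are i.i.d.,

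$$\mathbb Ek_j=R_{m+j}-R_j,\qquad\mathbb EN_j=m(R_{j+1}-R_j).$$

Summing over $j$ gives

$$\sum_{j\ge1}\mathbb Ek_j=\sum_{j=1}^m(W-R_j)\ge mW-m^2,\qquad\sum_{j\ge1}\mathbb EN_j\le mW. \tag{15}$$

Take $J=\min\{j\ge1:U\subseteq V_j\}$. Then $k_j=N_j=0$ for $j\ge J$. Also $J\le1+\sum_jN_j$, so $\mathbb EJ\le1+mW$.

**Information about the sample.** We have $m\le W$ and $1\le\alpha\le W/\ln W$, so $\Delta(1+mW)\le CW\ln W$. Theorem 1 and (15) yield

$$I_m\ge\frac{dmW-(d+1)m^2}\alpha-CW\ln W. \tag{16}$$

**Information about the weights.** Let $G$ be the mass coordinate of $X_m$. Let $u\in\mathbb R^W$ be the last column of its matrix part, so that $u/G$ is the last column of $\Phi(\theta)$. With the codes of Appendix A.3, define

$$h'(E,X_m)=\sum_\chi\mu(\chi)\,\frac v{(2rG)^k}\,\mathbf 1\Big\{\Big\|M\Big(u-\sum_{i=1}^mE_i\gamma_i\Big)\Big\|\le rG\Big\}.$$

The $E_i$ are independent of each other and of $S_m$, and their densities are at most one. By (5) with radius $rG$, the mean of $h'$ over $E$ is at most one for each fixed value of $X_m$. The Donsker–Varadhan inequality, applied given $S_m$, gives $K_m\ge\mathbb E\ln h'$.

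For the code of the actual draw we have $b_i^*=E_i/G$, so the indicator equals one by (6). Also $\mathbb E[k\ln(2rG)]\le W\ln(1+2r(\alpha+m))$. Combining this with (9), (10) and (15),

$$K_m\ge\frac{mW-m^2}\alpha-CW\ln W. \tag{17}$$

**Conclusion.** From (14), (16) and (17),

$$I_n\ge(d-C\varepsilon)\frac{nW}\alpha,\qquad K_n\ge(1-C\varepsilon)\frac{nW}\alpha .$$

Since $1/W\le\varepsilon$, (13) then gives $I_n\le(d+C\varepsilon)nW/\alpha$. By Theorem 2, $\mathbb E\,\mathrm{KL}(\pi_n\|\pi_0)$ exceeds $I_n$ by at most $n\ln(1+n/\alpha)\le\varepsilon nW/\alpha$. Substituting $W=D/(d+1)$ completes the proof. $\square$

### A.6 Proof of Theorem 4 (Arbitrary Base Measures and Many Steps)

**Lemma 1 (Activation Patterns Avoid Small Subspaces).** *Let $c_0=\delta/(32\pi\sqrt d\,\rho^2)$. With probability at least $1-\delta$ over a Gaussian $\theta^0$, every subspace $V$ of $\mathbb R^W$ or $\mathbb F_2^W$ with $\dim V+1\le c_0W$ satisfies $\mathcal D(s(x)\in V)\le1/4$.*

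*Proof.* Let $x$ be uniform on the cube, and obtain $x'$ by resampling its first coordinate. Put $q=\Pr(s(x)=s(x')\mid\theta^0)$.

Along a line in the first coordinate direction, each $s_l$ changes at most once. The differences between successive patterns thus have disjoint nonempty supports and entries in $\{0,\pm1\}$. So the patterns on the line are affinely independent over either field, and at most $\dim V+1$ of them lie in $V$.

Let $\ell_i$ be the fractions of the line occupied by its patterns. By Cauchy–Schwarz, those in $V$ occupy at most $\sqrt{(\dim V+1)\sum_i\ell_i^2}$. The average of $\sum_i\ell_i^2$ over lines is $q$. Jensen's inequality and Assumption 1 give

$$\mathcal D(s(x)\in V)\le\rho\sqrt{(\dim V+1)\,q}.$$

Write $\tilde x=(x_1,u)$ and $\tilde x'=(x_1',u)$, so that $1\le\|u\|\le\sqrt d$. The sine of the angle between these vectors is

$$\frac{|x_1-x_1'|\,\|u\|}{\|\tilde x\|\,\|\tilde x'\|}\ge\frac{|x_1-x_1'|}{2\sqrt d}.$$

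Each Gaussian neuron separates them independently, with probability equal to the angle divided by $\pi$. Since $x_1-x_1'$ has density at most $1/2$,

$$\mathbb Eq\le\mathbb E\exp\Big(-\frac{W|x_1-x_1'|}{2\pi\sqrt d}\Big)\le\frac{2\pi\sqrt d}W .$$

By Markov's inequality, $q\le2\pi\sqrt d/(\delta W)$ with probability at least $1-\delta$. The lemma follows. $\square$

Take $c\le c_0/2$, so that $W'=\lceil n/c_0\rceil\le W$. Apply Lemma 1 to the full layer and to its first $W'$ neurons. Both conclusions hold with probability at least $1-2\delta$. Fix such a $\theta^0$. Below, $C$ depends only on $d,\rho,\kappa,\delta$.

**Part 1.** Take $J=\lfloor c_0W/2\rfloor$, so that $J\ge n$ and $J+n\le c_0W$. Expose the data gates one at a time, after $V_J$. By Lemma 1, each enlarges the current span with probability at least $3/4$. Hence $\mathbb Ek_J\ge3n/4$.

Replacing one sample point changes $\mathbb E[k_J\mid S]$ by at most one. By the bounded differences inequality, $\mathbb E[k_J\mid S]\ge2n/3$ with probability at least $1-e^{-n/72}$.

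The sequence $k_j=\dim U-\dim(U\cap V_j)$ is nonincreasing, and $N_j\le n$. For small $c$ we also have $1\le\alpha\le n\le W$. Theorem 1 therefore gives

$$\mathrm{KL}(\pi_n\|\pi)\ge\frac{(2d-1)Jn}{3\alpha}-CW\ln W .$$

Here $J\ge c_0W/4$, and $W\ln W\le c\,nW/\alpha$ by hypothesis. The claim follows for small enough $c$.

**Part 2.** By Appendix A.2, the learner is gated of width $W'$. Let $k(S)$ be the rank over $\mathbb F_2$ of the initial activation matrix of these $W'$ neurons. Since $n\le c_0W'$, the exposure argument of Part 1 gives $k(S)\ge2n/3$ with probability at least $1-e^{-n/72}$.

The gates agree with the initial patterns modulo two, so $\dim U\ge k(S)$ for every $P$. For small $c$, the hypothesis forces $n\ge12$ and $\alpha,T\le n$. It follows that

$$(d+1)(k(S)-1)-n\ge\frac n3-2\ge\frac n6,\qquad\Delta(W')+\ln\frac1\delta\le CTn\ln n,$$

where $\Delta$ is evaluated at width $W'$. Corollary 1 gives

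$$\mathrm{KL}(\pi_n\|\pi)\ge\frac{n^2}{72(d+1)\alpha}-CTn\ln n .$$

Since $Tn\ln n\le c\,n^2/\alpha$, the claim follows for small enough $c$. $\square$
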